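# Nondegenerate liftings of generalized semi-infinite programs without lower level convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Wolfe duality turns a generalized semi-infinite program (GSIP) with sufficiently regular convex lower level problems into a smooth finite program in more variables. This paper determines how far such liftings can go. We consider GSIPs with $C^1$ data which satisfy a coercivity condition and the symmetric Mangasarian-Fromovitz constraint qualification, and whose feasible set has compact closure. Without convexity or second order assumptions we show that, for each finite $k$, this closure is the projection of a compact set defined by finitely many $C^k$ constraints which satisfy the linear independence constraint qualification everywhere. For every objective function the local minimizers correspond, and the Karush-Kuhn-Tucker points correspond up to any prescribed relative tolerance. For analytic data the tolerance is zero wherever the linearization cone is polyhedral and leaves the feasible set at most quadratically. This is sharp: at any other point, no lifting with $C^{1,1}$ constraints and the Mangasarian-Fromovitz condition has the correct Karush-Kuhn-Tucker points for all objectives. Such points occur for an open set of problems. Our liftings are built from the lower level optimal value function, so they settle a question of existence and do not constitute an algorithm.

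**Keywords** Semi-infinite optimization · Lifting · Nonconvex lower level · Constraint qualification · Spurious stationary point

## 1 Introduction

This article asks which *generalized semi-infinite programs*

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x,y)\le0\ \text{ for all } y\in Y(x), \tag{GSIP}$$

with

$$Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le 0,\ 1\le \ell\le s\},$$

become smooth and nondegenerate finite programs when additional variables are allowed. All functions are at least of class $C^1$. If the $v_\ell$ do not depend on $x$, we speak of a *standard* problem.

Nonlinear programming methods compute Karush-Kuhn-Tucker (KKT) points or local minimizers. We therefore want a reformulation to preserve these points, and not only the global minimizers.

### 1.1 Existing approaches

The Reduction Ansatz [11] gives a finite description near points at which all active indices are nondegenerate. For convex lower level problems there are global descriptions. The lower level KKT system leads to a program with complementarity constraints [20], which violates the Mangasarian-Fromovitz constraint qualification (MFCQ).

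Our starting point is the work of Diehl, Houska, Stein and Steuermann [7], who use lower level Wolfe duality instead. At minimizers of the lifted problem they obtain MFCQ from constraint qualifications and a lower level second order condition. They obtain the linear independence constraint qualification (LICQ) if, in addition, lower level LICQ and strict complementarity hold.

Wolfe duality has since been applied to optimistic bilevel programs [6, 17]. For pessimistic ones with convex structure, Stein and Zemkoho [21] recently derived a reformulation which can satisfy LICQ. It is known from [5] that auxiliary variables may create artificial local minimizers.

Without convexity, Jongen and Stein [15] mollify the optimal value function of a standard problem. This yields one regular smooth constraint, which describes an approximation of the feasible set.

Levin, Kileel and Boumal [16] study general parametrizations of sets by smooth manifolds. They show that local minimizers are preserved exactly by open maps, and stationary points exactly when the differential maps onto the tangent cone. We adopt their point of view. Since their manifolds have no boundary, the latter property forces the tangent cone to be a linear space. Inequality constraints remove this restriction.

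### 1.2 Contribution and overview

We work with the closure of the feasible set, and assume compactness, coercivity and the symmetric MFCQ from [10]. Theorem 2.5 shows that there always is an LICQ lifting, of any finite smoothness, with the correct local minimizers and with almost the correct KKT points.

For analytic data, one such lifting has exactly the correct KKT points at all points where any $C^{1,1}$ lifting with MFCQ can have them. We characterize these points. In particular, for such data the lower level second order condition alone suffices for an exact LICQ lifting. Convexity, lower level LICQ and strict complementarity are not needed.

The main device is a coordinate system in which a mollified Lipschitz function stays $C^k$ when the mollification radius, which is one of the variables, reaches zero. It is related to Whitney's function that is not constant on a connected set of critical points [22], and to the snowflake embeddings of Assouad [1] and of David and Toro [4]. We construct it directly.

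Section 2 states the main result, and Sect. 3 proves that it is sharp. Section 4 constructs the coordinates, which are used in Sect. 5 to lift a Lipschitz constraint. Section 6 provides continuous generators of the linearization cones. The proof is completed in Sect. 7, and Sect. 8 discusses limitations.

## 2 Liftings and the main result

As in [19] and [7, Sect. 6], we treat the lower level functions symmetrically. With $\sigma_0=g$ and $\sigma_\ell=-v_\ell$ put

$$\sigma(x,y)=\min_{0\le\ell\le s}\sigma_\ell(x,y),\qquad \varphi(x)=\sup_{y}\sigma(x,y),\qquad M=\{x\mid\varphi(x)\le0\}.$$

Assumptions 2.1 and 2.2 below hold throughout.

**Assumption 2.1** We have $\sigma(x,y)\to-\infty$ for $\|y\|\to\infty$, locally uniformly in $x$. The set $M$ is nonempty and compact.

The set $Y_0(x)$ of maximizers of $\sigma(x,\cdot)$ is then nonempty and locally bounded, and $\varphi$ is locally Lipschitz. Let $\mathcal L(x,y,\lambda)=\sum_{\ell=0}^s\lambda_\ell\sigma_\ell(x,y)$. For $y\in Y_0(x)$, call $\ell$ active if $\sigma_\ell(x,y)=\varphi(x)$. Let $\Lambda(x,y)$ consist of all $\lambda$ in the unit simplex which vanish on the inactive $\ell$ and satisfy $\nabla_y\mathcal L(x,y,\lambda)=0$. This set is nonempty by Gordan's theorem. The mapping

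$$V(x)=\operatorname{conv}\{\nabla_x\mathcal L(x,y,\lambda)\mid y\in Y_0(x),\ \lambda\in\Lambda(x,y)\}$$

is locally bounded and has a closed graph.

We write $\partial\varphi$ and $\varphi^\circ(x;d)$ for Clarke's subdifferential and directional derivative [3]. The latter is upper semicontinuous, and sublinear in $d$. It is well known (cf. [9]) that

$$\partial\varphi(x)\subset V(x). \tag{1}$$

Indeed, for $y\in Y_0(x)$ the point $(x,y)$ maximizes $\sigma-\varphi$. If $\varphi$ is differentiable at $x$, Gordan's theorem thus gives $\nabla\varphi(x)\in V(x)$. Limits and convex combinations yield (1).

The next assumption is the symmetric MFCQ [10] in dual form.

**Assumption 2.2** We have $0\notin V(x)$ whenever $\varphi(x)=0$.

By separation and a partition of unity there is a smooth, compactly supported vector field $e$ with $\nu^\top e(x)\le-2$ for $\varphi(x)=0$ and $\nu\in V(x)$. Hence, for some $\rho>0$,

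$$\varphi^\circ(x';e(x))\le-1\qquad\text{if }\operatorname{dist}(x,\{\varphi=0\})\le\rho\text{ and }\|x'-x\|\le\rho. \tag{2}$$

It follows that $\partial M=\{\varphi=0\}$, that $\operatorname{dist}(\cdot,M)\le C\max\{\varphi,0\}$ near $M$, and that $M$ is the closure of $\{\varphi<0\}$. The feasible set of GSIP lies between $\{\varphi<0\}$ and $M$. Thus $M$ is its closure, and the two sets agree for standard problems. After changing $\varphi$ outside a neighborhood of $M$, we may assume that it has a global Lipschitz constant $L$.

Put $K(x)=\mathbb R_+V(x)$ on $\partial M$ and $K(x)=\{0\}$ in the interior of $M$. A point $x\in M$ is a *KKT point* of GSIP if $-\nabla f(x)\in K(x)$. This is the usual first order condition [14, 19]. The *linearization cone* is the polar cone

$$T(x)=\{d\mid \nu^\top d\le0\ \text{ for all }\nu\in K(x)\}.$$

For standard problems Assumption 2.2 forces $\lambda_0>0$ on $\partial M$, so that $K(x)$ is generated by the gradients $\nabla_xg(x,y)$ of the active constraints.

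**Definition 2.3** A *lifting* of a set $M\subset\mathbb R^n$ is a set $Z$ of points $(x,u)$ in a finite dimensional space, defined by finitely many $C^1$ equations and inequalities, whose projection to the $x$-space is $M$. By $T_Z(x,u)$ we denote the projection to the $x$-space of the linearization cone of these constraints at $(x,u)$.

The lifted problem is

$$\min_{x,u}\ f(x)\quad\text{s.t.}\quad (x,u)\in Z. \tag{P}$$

By the Farkas lemma, $(x,u)\in Z$ is a KKT point of P if and only if $\nabla f(x)^\top d\ge0$ on $T_Z(x,u)$. We call $Z$ *exact* at $(x,u)$ if $T_Z(x,u)=T(x)$. Equivalently, for every $f$, the point $(x,u)$ is a KKT point of P if and only if $x$ is a KKT point of GSIP.

**Definition 2.4** A point $x\in M$ is *weakly reducible* if $T(x)$ is polyhedral and there is a constant $C$, which may depend on $x$, with

$$\operatorname{dist}(x+d,M)\le C\|d\|^2\qquad\text{for all }d\in T(x). \tag{3}$$

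Interior points are weakly reducible. At boundary points, (3) is equivalent to a bound $\varphi(x+d)\le C'\|d\|^2$ for small $d\in T(x)$.

We call the data *tame* if the restrictions of $g$ and the $v_\ell$ to compact boxes are definable in an o-minimal structure on the real field [8]. Polynomial and real analytic data are tame.

**Theorem 2.5** *Let Assumptions 2.1 and 2.2 hold, let $k\ge2$ be an integer, and let $\delta>0$. Then $M$ has a compact lifting $Z$ with $C^k$ constraints which satisfies LICQ at each of its points and has the following properties for all $f\in C^1$ and $(x,u)\in Z$.*

1. *The point $(x,u)$ is a local (global) minimizer of P if and only if $x$ is a local (global) minimizer of $f$ on $M$. The projection is a homotopy equivalence between corresponding lower level sets.*
2. *If $x$ is a KKT point of GSIP, then $(x,u)$ is a KKT point of P. If $(x,u)$ is a KKT point of P, then $\operatorname{dist}(-\nabla f(x),K(x))\le\delta\|\nabla f(x)\|$.*
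3. *If the data are tame and $x$ is weakly reducible, then $Z$ is exact at $(x,u)$.*

The proof occupies Sects. 4–7.

## 3 The limits of lifting

We first show that part 3 of Theorem 2.5 cannot be extended to any further point.

**Theorem 3.1** *Let $Z$ be a lifting of $M$ whose constraints have locally Lipschitz gradients and satisfy MFCQ at $(x,u)$. If $x$ is not weakly reducible, then $Z$ is not exact at $(x,u)$. If, in addition, $T(x)$ is polyhedral or the problem is standard, then for some linear $f$ the point $(x,u)$ is a KKT point of P although $x$ is not a KKT point of GSIP.*

*Proof* The cone $T_Z(x,u)$ is polyhedral. By Hoffman's bound [13], each $d\in T_Z(x,u)$ can be completed to an element $(d,d')$ of the linearization cone of $Z$ with $\|d'\|\le C\|d\|$. At $(x+d,u+d')$ the constraints are violated by $O(\|d\|^2)$. Under MFCQ, the distance to $Z$ is locally bounded by a multiple of the constraint violation [18]. Hence (3) holds with $T_Z(x,u)$ in place of $T(x)$, which proves the first assertion.

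For the second it suffices, by separation, to exclude $T(x)\subset T_Z(x,u)$. If $T(x)$ is polyhedral, this inclusion would make $x$ weakly reducible. In a standard problem every tangent direction of $M$ lies in $T(x)$, so that $T_Z(x,u)\subset T(x)$. The inclusion would then mean exactness. □

Together, the two theorems give the following characterization.

**Corollary 3.2** *For tame data the following are equivalent.*

1. *Each point of $M$ is weakly reducible.*
2. *Some lifting of $M$ with $C^{1,1}$ constraints is exact and satisfies MFCQ everywhere.*
3. *For each finite $k$, some compact lifting of $M$ with $C^k$ constraints is exact and satisfies LICQ everywhere, and has the correct local minimizers for every $f$.*

Next we relate weak reducibility to the lower level problem.

**Proposition 3.3** *Let the data be $C^2$ and $x\in\partial M$. Suppose that for each $y\in Y_0(x)$, and each $\eta\ne0$ with $D_y\sigma_\ell(x,y)\eta\ge0$ for all active $\ell$, there is some $\lambda\in\Lambda(x,y)$ with $\eta^\top D_y^2\mathcal L(x,y,\lambda)\eta<0$. Then $x$ is weakly reducible.*

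*Proof* Fix $y\in Y_0(x)$. For small $d\in T(x)$, small $t\ge0$, unit vectors $\eta$ and $\lambda\in\Lambda(x,y)$, Taylor's formula gives

$$\sigma(x+d,y+t\eta)\le\mathcal L(x+d,y+t\eta,\lambda)\le\tfrac12t^2\eta^\top D_y^2\mathcal L\,\eta+C(\|d\|^2+t\|d\|)+o(t^2). \tag{4}$$

By compactness there is $\gamma>0$ such that each unit vector $\eta$ falls under one of two cases.

In the first case, $\eta^\top D^2_y\mathcal L\,\eta\le-\gamma$ for some $\lambda$. Then (4) is at most $C'\|d\|^2-\gamma t^2/4$.

In the second case, $D_y\sigma_\ell\,\eta\le-\gamma$ for some active $\ell$. Then $\sigma(x+d,y+t\eta)\le C\|d\|-\gamma t/2$. This is negative unless $t\le 2C\|d\|/\gamma$, and for such $t$ the bound (4) is $O(\|d\|^2)$.

For $d=0$ these estimates show that $y$ is isolated in $Y_0(x)$. Thus $Y_0(x)$ is finite and $V(x)$ is a polytope. Since $Y_0(x+d)$ lies close to $Y_0(x)$, they also give $\varphi(x+d)\le C''\|d\|^2$. □

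At a lower level KKT point with $g(x,y)=0$, the second order conditions of [7, Definitions 4.3 and 5.2] imply the one used here. There is also a partial converse.

**Proposition 3.4** *Consider a standard problem with $C^2$ data and $x\in\partial M$ with $Y_0(x)=\{y^1,\dots,y^q\}$, where $y^1\in\operatorname{int}Y$. Let $D_y^2g(x,y^1)\eta=0$, and let the vectors $\nabla_xg(x,y^i)$, $1\le i\le q$, and $\nabla_x(D_yg(x,y^1)\eta)$ be linearly independent. Then $x$ is not weakly reducible.*

*Proof* Choose $d$ orthogonal to the first $q$ vectors and having inner product $1$ with the last one. Then $d\in T(x)$, and for each fixed $R$,

$$g(x+td,y^1+Rt\eta)=\big(R+\tfrac12d^\top D_x^2g(x,y^1)d\big)t^2+o(t^2).$$

The functions $g(\cdot,y)$, for $y$ near $y^1$, are nonpositive on $M$ and uniformly Lipschitz near $x$. Since $R$ is arbitrary, $\operatorname{dist}(x+td,M)/t^2\to\infty$. □

**Example 3.5** Let $v_1(y)=y^2-1$ and

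$$g(x,y)=x_3+\|x\|^2+x_2y+x_1y^2-y^4,\qquad x\in\mathbb R^3.$$

This is a classical singularity of maximum functions [2]. The constraint is convex in $x$ with Slater point $(0,0,-\frac12)$, and both assumptions hold. They persist under uniformly $C^4$-small perturbations of $g$.

The system $g=g_y=g_{yy}=g_{yyy}=0$ has the regular solution $(x,y)=0$, so after such a perturbation it has a solution $(\bar x,\bar y)$ near $0$. Since $g_{yyyy}<0$, we have $\bar x\in\partial M$ and $Y_0(\bar x)=\{\bar y\}$. Proposition 3.4 applies. Hence, for an open set of problems, *every* $C^{1,1}$ lifting with MFCQ has a spurious KKT point for some linear objective.

If the term $x_1y^2$ is deleted, the lower level problem becomes convex, and the origin is still not weakly reducible.

For tame data the exceptional points are rare.

**Proposition 3.6** *For tame data, the points which are not weakly reducible form a set of dimension at most $n-2$.*

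*Proof* The pointed cone $K(x)$ is polyhedral if and only if it has finitely many extreme rays. Finite sets in a definable family have uniformly bounded cardinality [8], so the weakly reducible points form a definable set. Suppose that its complement in $\partial M$ contains a $C^2$ cell $S$ of dimension $n-1$.

If $V(x)$ is normal to $S$ at $x\in S$, then $T(x)$ is the sum of the tangent space of $S$ and $\mathbb R_+e(x)$. By (2) and $\varphi|_S=0$, the point $x$ would be weakly reducible. So for each $x\in S$ there are $y\in Y_0(x)$ and $\lambda\in\Lambda(x,y)$ such that $\nabla_x\mathcal L$ is not normal to $S$.

Choose them definably. On an open part of $S$, the map $y(\cdot)$ is $C^1$ and the support of $\lambda$ is constant. Differentiate $\sigma_\ell(x,y(x))=0$ along $S$ for $\ell$ in this support, and sum with the weights $\lambda_\ell$. This shows that $\nabla_x\mathcal L$ is normal to $S$, a contradiction. □

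## 4 Flat coordinates

Fix a smooth probability density $\varrho$ supported in the unit ball. For a Lipschitz function $h$ on $\mathbb R^n$ and $r\ge0$ put

$$h_r(A)=\int h(A-rv)\varrho(v)\,dv .$$

Then $|h_r-h|=O(r)$. For $r>0$ this function is smooth in $(A,r)$, and its derivatives of order $i\ge1$ are $O(r^{1-i})$. The next lemma removes the singularity at $r=0$.

**Lemma 4.1** *Let $n,p,k$ be positive integers and $J=3k+1$. There are an integer $N$, a compact smooth manifold $U$, a smooth map $\omega:U\to\mathbb R^p$ with $\|\omega\|\le1$, and a continuous surjection*

$$\Xi:\mathbb R^n\times[0,\infty)\times U\to\mathbb R^N\times\mathbb R^p,\qquad(A,r,\eta)\mapsto u=(\xi,w),$$

*with the following properties.*

1. *We have $w=r^{1/J}\omega(\eta)$, and $\Xi(A,0,\eta)$ does not depend on $\eta$. At each $\eta$, the vanishing components of $\omega$ have linearly independent differentials.*
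2. *The values $A$ and $r$ are determined by $u$. For $r>0$, the map $\Xi$ is a smooth diffeomorphism onto the complement of $\Sigma=\{u\mid r(u)=0\}$.*
3. *As functions of $u$, the maps $A$, $r$ and, for every Lipschitz function $h$, also $h_r(A)$ are $C^k$. Their derivatives of orders $1,\dots,k$ vanish on $\Sigma$.*

*Proof* We repeatedly wind a tube into itself. The set $\Sigma$ will be the intersection of the resulting tubes. Put $\kappa=2^{J+1}\ge32$ and $b=\kappa^J$.

*Step 1: The winding map.* For $\mu\in[0,1]$, $\alpha\in\mathbb R$ and $\zeta\in\mathbb C$ with $|\zeta|\le2$ define

$$R_\mu(\alpha,\zeta)=\Big(\frac\vartheta\kappa,\ \frac\zeta\kappa+\mu\exp(\mathrm i\vartheta)\Big),\qquad\text{where}\quad\vartheta+\frac\mu\kappa\operatorname{Im}\big(\exp(-\mathrm i\vartheta)\zeta\big)=\alpha .$$

The left hand side of the last equation has $\vartheta$-derivative at least $1/2$. Hence $R_\mu$ is a smooth embedding. Its second component has modulus at most $9/8$.

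Let $\Omega$ be the set of $\xi=(\alpha,\zeta)\in\mathbb R^n\times\mathbb C^{n\times J}=\mathbb R^N$ with all $|\zeta_{il}|\le2$. Define the embedding $P_\mu:\Omega\to\operatorname{int}\Omega$ by applying $R_\mu$, for each $i$, successively to $(\alpha_i,\zeta_{i1}),\dots,(\alpha_i,\zeta_{iJ})$, always with the updated $\alpha_i$. Then $P_0=Q^{-1}$ with $Q(\alpha,\zeta)=(b\alpha,\kappa\zeta)$.

For $R_1$ we have $|d\vartheta|\le2(|d\alpha|+|d\zeta|/\kappa)$. A tangent vector with $|d\alpha|\le1/8$ and $|d\zeta|\le1$ is therefore mapped to one with $|d\alpha|\le1/16$ and $|d\zeta|\le1/2$. Thus $P_1$ is a contraction with factor $1/2$ in the norm $\max\{8\|\alpha\|_\infty,\|\zeta\|_\infty\}$.

On the image of $R_1$ the inverse is

$$(\alpha,\zeta)\mapsto(\alpha',\zeta')=\big(\kappa\alpha+\operatorname{Im}(\exp(-\mathrm i\kappa\alpha)\zeta),\ \kappa(\zeta-\exp(\mathrm i\kappa\alpha))\big).$$

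Here $\partial\alpha'/\partial\alpha=-\operatorname{Re}(\exp(-\mathrm i\kappa\alpha)\zeta')$, so that

$$|d\alpha'|\le2|d\alpha|+|d\zeta|,\qquad|d\zeta'|\le\kappa^2|d\alpha|+\kappa|d\zeta|.$$

Each complex coordinate is used only once in $P_1^{-1}$. In the maximum norm we obtain

$$\|DP_1^{-1}\|\le2^J\kappa^2+\kappa\le\kappa^3\qquad\text{on }P_1(\Omega). \tag{5}$$

*Step 2: Extension.* Adding $2\pi b$ to $\alpha_i$ adds $2\pi$ to the $i$-th real component of $P_\mu$ and changes nothing else. Modulo $2\pi\mathbb Z^n$, the maps $P_\mu Q$ therefore form an isotopy of the compact set $Q^{-1}\Omega$ in $\operatorname{int}\Omega$ which starts at the inclusion. The same formulas define it on a neighborhood of this set.

By the isotopy extension theorem [12, Chap. 8], it extends to an ambient isotopy with compact support. Lifting to $\mathbb R^N$ gives diffeomorphisms $\Psi_\mu$ which commute with the translations of $\alpha$ by $2\pi\mathbb Z^n$, equal the identity outside $\Omega$, and satisfy $\Psi_0=\mathrm{id}$ and $\Psi_1Q^{-1}=P_1$ on $\Omega$. After reparametrization, $\Psi_\mu$ is constant in $\mu$ near $0$ and near $1$.

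Put $F=Q\Psi_1^{-1}$. Then $F=Q$ outside $\Omega$ and $F^{-1}=P_1$ on $\Omega$. If $F^j\xi\in\Omega$, all earlier iterates lie in $P_1(\Omega)$. All derivatives of $F$ are bounded by periodicity. The chain rule, (5) and induction give

$$\|D^iF^j(\xi)\|\le C_i\kappa^{3ij}\qquad\text{if }F^j\xi\in\Omega,\quad i\ge1. \tag{6}$$

Define a smooth family of diffeomorphisms by $\Phi_t=Q^t$ for $t\le0$ and $\Phi_{j+\mu}=Q^\mu\Psi_\mu^{-1}F^j$ for integers $j\ge0$. Write $\Phi_t\xi=(\alpha_t,\zeta_t)$. Since $\Psi_\mu^{-1}-\mathrm{id}$ is bounded, a geometric sum yields

$$\|b^{-t}\alpha_t-b^{-j}\alpha_j\|\le Cb^{-j}\qquad\text{for }t\ge j\ge0. \tag{7}$$

*Step 3: Exit times.* Let $\psi(\zeta)$ be a smooth, unbounded function of $\|\zeta\|_2$ which vanishes for $\|\zeta\|_2\le2\kappa\sqrt{nJ}$ and has positive radial derivative elsewhere. For $u=(\xi,w)$ consider

$$t\mapsto\psi(\zeta_t)+\kappa^{2t}\|w\|^2.$$

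Once $\psi(\zeta_t)>0$, the orbit has left the support of the isotopy, and $\zeta_t$ grows by the factor $\kappa^t$. The displayed function thus tends to $0$ for $t\to-\infty$, has positive derivative wherever it is positive, and tends to $\infty$ unless it vanishes identically.

Let $\Sigma$ be the closed set of $u$ for which it vanishes identically, and put $t(u)=\infty$ there. For $u\notin\Sigma$ it takes the value $1$ at a unique time $t(u)$, which is smooth in $u$. With $t=t(u)$ define

$$A=b^{-t}\alpha_t,\qquad r=b^{-t},\qquad\eta=(\zeta_t,\kappa^tw)\in U:=\{(\zeta,\omega)\mid\psi(\zeta)+\|\omega\|^2=1\}.$$

This is a diffeomorphism from the complement of $\Sigma$ onto $\mathbb R^n\times(0,\infty)\times U$, with inverse

$$\Xi(A,r,(\zeta,\omega))=\big(\Phi_t^{-1}(A/r,\zeta),\ r^{1/J}\omega\big).$$

Where $\omega_j=0$, the corresponding coordinate vector is tangent to $U$. This gives the independence in part 1. On $\Sigma$ put $r=0$ and $A=\lim_{t\to\infty}b^{-t}\alpha_t$, which exists by (7).

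*Step 4: Differentiability.* Since $F=Q$ outside $\Omega$, there is an integer $j_0\ge1$ such that $t(u)\ge j+j_0$ implies $F^j\xi\in\Omega$. For $t(u)>j$ the construction gives

$$(A,r)(u)=b^{-j}(A,r)(F^j\xi,\kappa^jw).$$

The derivatives of $(A,r)$ are periodic in $\alpha$, and hence bounded on $\{j_0\le t\le j_0+1\}$. For $j_0\le t(u)<\infty$ we take $j=\lfloor t(u)\rfloor-j_0$ and obtain from (6)

$$\|D^i(A,r)(u)\|\le C_i\,r^{1-3i/J}. \tag{8}$$

By the chain rule, $D^i(h_r(A))$ satisfies a bound of the same form.

Now let $u\in\Sigma$ and $\|u'-u\|\le c\kappa^{-3j}$ with a small constant $c$. We have $w=0$, and the complex coordinates of $F^j\xi$ have modulus at most $9/8$. Follow the image under $F^j$ of the segment from $\xi$ to $\xi'$. By (6), its length is below $1/2$ for as long as it stays in $\Omega$, so it cannot leave $\Omega$. Since also $\kappa^j\|w'\|<1$, we get $t(u')>j$, and (7) gives $\|A(u')-A(u)\|\le Cb^{-j}$. Thus, for $u'$ near $u$,

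$$\|A(u')-A(u)\|+r(u')\le C\|u'-u\|^{J/3}. \tag{9}$$

By (9), the functions in part 3 are differentiable on $\Sigma$ with derivative zero. By (8) and (9), their derivatives of order $i\le k$ outside $\Sigma$ are $O(\operatorname{dist}(\cdot,\Sigma)^{J/3-i})$. Since $J/3>k$, part 3 follows by induction on $i$.

*Step 5: The limit $r=0$.* If $t(u)\ge j+j_0$, then by (7) the point $F^j\xi\in\Omega$ has bounded distance from $(b^jA,0)$. As $P_1$ is a contraction,

$$\|\xi-P_1^j(b^jA,0)\|\le C2^{-j}. \tag{10}$$

Every $A$ occurs with arbitrarily large $t(u)$. Hence $P_1^j(b^jA,0)$ converges uniformly in $A$ to a continuous map $\iota(A)$. By (10), setting $\Xi(A,0,\eta)=(\iota(A),0)$ extends $\Xi$ continuously, and every $u\in\Sigma$ equals $(\iota(A(u)),0)$. By continuity, the function $(A,r)$ takes the value $(A,0)$ at $(\iota(A),0)$. This completes parts 1 and 2. □

## 5 Lifting a Lipschitz constraint

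Along $\Sigma$ the flat coordinates contribute nothing to a linearization cone. We can therefore prescribe this cone through the variables $w$.

We say that a projection *contracts to a section* if it has a continuous section and its domain can be deformed onto this section within the fibers. Such a projection is a homotopy equivalence over every subset of its image.

**Theorem 5.1** *Let $H:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $W=\{H\le0\}$ be nonempty and compact. Let $d_0$ be a smooth, compactly supported vector field and $d_1,\dots,d_p$ bounded Lipschitz vector fields such that, whenever $H(x)=0$,*

$$H^\circ(x;d_0(x))<0,\qquad\limsup_{t\downarrow0}\frac{H(x+td_j(x))}t\le0\quad(1\le j\le p). \tag{11}$$

*Then for each finite $k$ the set $W$ has a compact lifting $Z$ with $C^k$ constraints which satisfies LICQ everywhere and*

$$T_Z(x,u)=\begin{cases}\mathbb R^n,&H(x)<0,\\ \operatorname{cone}\{d_0(x),\dots,d_p(x)\},&H(x)=0.\end{cases}$$

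*The projection $Z\to W$ is open and contracts to a section.*

*Proof* *Step 1: Normalization.* Near $\partial W=\{H=0\}$, the function $H$ decreases at a uniform rate along the flow $\Phi_t$ of $d_0$. Hence, for $x$ near $\partial W$, there is a unique small time $h(x)$ with $\Phi_{h(x)}(x)\in\partial W$. The function $h$ is Lipschitz, has the sign of $H$, and satisfies $|h|\le C|H|$ and $h(\Phi_tx)=h(x)-t$. Truncate it at small levels $\pm\bar h$ and extend it by these constants to $\mathbb R^n$.

Let $h$ be differentiable at $x$, with $t=h(x)\in(-\bar h,\bar h)$. Then $h$ is differentiable at $x'=\Phi_t(x)$, and $\nabla h(x)=D\Phi_t(x)^\top\nabla h(x')$. By (11), $\nabla h(x')^\top d_j(x')\le0$. Thus, almost everywhere on $\{|h|<\bar h\}$,

$$\nabla h^\top d_0=-1,\qquad\nabla h^\top d_j\le C|h|\quad(j\ge1). \tag{12}$$

Append to the $d_j$ the products of $\pm h$ with the coordinate vectors, and enlarge $p$ accordingly. The new fields satisfy (12), vanish on $\partial W$, and generate $\mathbb R^n$ elsewhere.

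*Step 2: The lifting.* Let $B=(d_0,\dots,d_p)$, and apply Lemma 4.1 with $w=(w_0,\dots,w_p)$. Define the $C^k$ functions

$$X(u)=A+B_r(A)w,\qquad c(u)=h_r(A)-w_0+C_0(r+\|w\|^2),$$

and put

$$Z=\{(x,u)\mid x=X(u),\ c(u)\le0,\ r(u)\le r_0,\ w_1,\dots,w_p\ge0\}.$$

We choose $C_0$ large and afterwards $r_0>0$ small. The other constants below depend on neither.

We have $\|w\|\le r_0^{1/J}$. For fixed $(r,\eta)$, the map $A\mapsto x=A+B_r(A)w$ is therefore a perturbation of the identity with small Lipschitz constant. So we may use $(x,r,\eta)$ in place of $(A,r,\eta)$. This change is a homeomorphism for $0\le r\le r_0$ and a diffeomorphism for $r>0$.

*Step 3: Monotonicity.* Let a dot denote $r\,\partial/\partial r$ at fixed $(x,\eta)$. We claim that

$$\dot c>0\qquad\text{if }c=0,\ \ 0<r\le r_0,\ \ w_1,\dots,w_p\ge0. \tag{13}$$

At such a point, $|h(A)|\le\|w\|+Cr+C_0(r+\|w\|^2)$. For small $r_0$, it follows that (12) holds almost everywhere in the ball of radius $r$ around $A$, and that $\|w\|\,|h(A)|\le C(r+\|w\|^2)$. In this ball $B$ differs from $B_r(A)$ by $O(r)$. Averaging (12) gives $\nabla h_r(A)\ne0$ and

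$$\nabla h_r(A)^\top B_r(A)w\le-w_0+C(r+\|w\|^2).$$

We have $\dot w=w/J$. The first derivatives of $B_r(A)$ and $h_r(A)$ in $(A,r)$ are bounded. Differentiating $x=A+B_r(A)w$ thus yields $\dot A=-B_r(A)w/J+O(r+\|w\|^2)$. Consequently,

$$\dot c=\nabla h_r^\top\dot A+r\,\partial_rh_r-\frac{w_0}J+C_0\Big(r+\frac2J\|w\|^2\Big)\ge\Big(\frac{2C_0}J-C\Big)(r+\|w\|^2).$$

This proves (13) for large $C_0$.

*Step 4: Points with $r=0$.* Here $w=0$, $x=A$ and $c=h(x)$. These points of $Z$ form a continuous section over $W$. By Lemma 4.1, $dX=B(x)\,dw$ and $dc=-dw_0$. LICQ and the formula for $T_Z$ follow.

*Step 5: Points with $r>0$.* In the coordinates $(A,r,\eta)$, the active constraints among $w_j\ge0$ and $r\le r_0$ have independent differentials which do not involve $dA$. If $c$ is active, its $A$-gradient $\nabla h_r(A)$ is nonzero. The equations $x=X(u)$ are the only constraints containing the variable $x$. Hence LICQ holds.

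Now use the coordinates $(x,r,\eta)$. By (13), if $(x,r,\eta)$ is feasible, then $c<0$ at $(x,r',\eta)$ for all $0<r'<r$. Letting $r'\to0$ shows $h(x)\le0$. Thus $Z$ is a lifting of $W$, and it is compact as the image of a compact set of triples $(x,r,\eta)$.

At $(x,r',\eta)$, all small changes of $x$ are feasible. Hence $x$ lies in the interior $\{H<0\}$ of $W$, and the projection is open at $(x,r,\eta)$. Any direction $dx$, combined with $d\eta=0$ and a sufficiently negative $dr$, lies in the linearization cone. So $T_Z=\mathbb R^n$.

At points with $r=0$, openness follows from the continuous section. Finally, $(x,r,\eta)\mapsto(x,tr,\eta)$, $0\le t\le1$, descends to a deformation of $Z$ onto this section. □

## 6 Continuous generators of the linearization cones

For exactness we need finitely many vector fields which generate $T(x)$. The difficulty is that these cones jump and that the constant in (3) need not be locally bounded. In the following, $|a|$ denotes the sum of the components of $a\in\mathbb R^p_+$.

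**Definition 6.1** A *frame* on a nonempty compact set $F\subset\partial M$ is a continuous map $D:F\to\mathbb R^{n\times p}$ whose columns lie in $T(x)$ and which satisfies, for some $C>0$,

$$\varphi(x+D(x)a)\le C|a|^2\qquad\text{for all }x\in F,\ a\ge0. \tag{14}$$

**Lemma 6.2** *Let $D$ be a frame on $F$, extended continuously to $M$. There is a continuous $\varepsilon:M\to[0,\infty)$, vanishing exactly on $F$, such that for all $a\ge0$,*

$$\varphi(x+D(x)a)\le\varphi(x)+\varepsilon(x)|a|+C|a|^2\qquad(x\in M), \tag{15}$$

$$\nu^\top D(x)a\le\varepsilon(x)|a|\qquad(x\in\partial M,\ \nu\in V(x)). \tag{16}$$

*Proof* Let $\varepsilon_0(x)$ be the least nonnegative number with these properties at $x$. This function is bounded. It suffices to show $\varepsilon_0(x_i)\to0$ for $x_i\to x\in F$, since $\varepsilon_0$ is then majorized by a suitable continuous function of $\operatorname{dist}(\cdot,F)$.

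For (16) this follows from the closed graph of $V$. If it failed for (15), there would be $\gamma>0$ and, along a subsequence, nonzero $a_i\ge0$ with

$$\varphi(x_i+D(x_i)a_i)-\varphi(x_i)\ge\gamma|a_i|+C|a_i|^2.$$

The $a_i$ are bounded, as $\varphi$ is Lipschitz. A nonzero accumulation point contradicts (14). If $a_i\to0$, Lebourg's mean value theorem [3] yields in the limit some $\nu\in\partial\varphi(x)$ and $a\ge0$ with $\nu^\top D(x)a\ge\gamma$. By (1), this contradicts $D(x)a\in T(x)$. □

**Lemma 6.3** *For tame data there is a frame on $\partial M$ whose columns generate $T(x)$ at each weakly reducible $x\in\partial M$.*

*Proof* As seen in the proof of Proposition 3.6, the weakly reducible points form a definable set, on which the number of extreme rays of $K(x)$ is bounded. A bounded number of vectors therefore suffices to generate $T(x)$ there.

By definable choice there are definable maps $D_*$ and $C_*$ on $\partial M$ with

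$$\varphi(x+D_*(x)a')\le C_*(x)|a'|^2\qquad(a'\ge0).$$

Here the columns of $D_*(x)$ have norm at most $1$, generate $T(x)$ if $x$ is weakly reducible, and vanish otherwise.

A definable map is continuous outside a closed subset of lower dimension. Hence there are nonempty compact sets $F_1\subset\dots\subset F_q=\partial M$ such that $D_*$ and $C_*$ are continuous on $F_1$ and on each $F_{i+1}\setminus F_i$. On $F_1$ the map $D_*$ is a frame. It remains to pass from a frame $D$ with the required generating property on $F=F_i$ to one on $F'=F_{i+1}$. Put $S=F'\setminus F$.

Extend $D$ continuously and take $\varepsilon$ from Lemma 6.2. Let $D'(x)$ arise by adding $2\varepsilon(x)e(x)$ to each column of $D(x)$. For small $|a|$, (2) and (15) give

$$\varphi(x+D'(x)a)\le-\varepsilon(x)|a|+C'|a|^2\qquad(x\in F'). \tag{17}$$

After enlarging $C'$ this holds for all $a\ge0$. By (16), each column $d$ of $D'(x)$ satisfies $\nu^\top d\le-3\varepsilon(x)$ for $\nu\in V(x)$.

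Near any point of $S$ these columns are therefore descent directions of $\varphi$ throughout a fixed ball. For small $a,a'\ge0$ it follows that $\varphi(x+D'a+D_*a')\le\varphi(x+D_*a')$. Using the Lipschitz bound for the remaining $a,a'$, we obtain

$$\varphi(x+D'(x)a+D_*(x)a')\le C_1(x)(|a|+|a'|)^2\qquad(x\in S) \tag{18}$$

with $C_1\ge0$ locally bounded on $S$. By a partition of unity we may take $C_1$ continuous. On $S$ define

$$\chi=\min\Big\{\varepsilon,\ \frac1{(1+C_1)(1+L/\varepsilon)}\Big\}>0,$$

and put $\chi=0$ on $F$. The matrix $(D',\chi D_*)$ is continuous on $F'$. Its columns lie in $T(x)$ and generate this cone at weakly reducible points.

It remains to check (14) for $x\in S$. If $L\chi|a'|\le\varepsilon|a|$, then (17) gives $\varphi(x+D'a+\chi D_*a')\le C'|a|^2$. Otherwise $|a|+\chi|a'|\le\chi(1+L/\varepsilon)|a'|$, and (18) gives the bound $|a'|^2$. □

## 7 Lifting the semi-infinite constraint

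A frame is merely continuous, whereas Theorem 5.1 needs Lipschitz fields. We close this gap by making the frame an additional variable.

*Proof of Theorem 2.5* For tame data let $D$ be the frame from Lemma 6.3. Otherwise take the frame $D=0$. Choose $\varepsilon$ by Lemma 6.2 with $F=\partial M$, and extend $D$ and $\varepsilon$ continuously to $\mathbb R^n$ with compact support. Let $C$ be strictly larger than the constant in (15).

*Step 1: An intermediate set.* For $z=(x,E,\beta)\in\mathbb R^n\times\mathbb R^{n\times p}\times\mathbb R$ put

$$G(z)=\max_{a\ge0}\big\{\varphi(x+Ea)-\beta|a|-C|a|^2\big\},\qquad\bar\beta(x,E)=\varepsilon(x)+L\|E-D(x)\|,$$

with the Frobenius norm. The set $\mathcal A(z)$ of maximizers is locally bounded and has a closed graph. The function $G$ is locally Lipschitz and nonincreasing in $\beta$, and $G(z)\ge\varphi(x)$. Inserting maximizers at the perturbed points into the difference quotients shows

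$$G^\circ(z;v)\le\max_{a\in\mathcal A(z)}\big\{\varphi^\circ(x+Ea;v_x+v_Ea)-v_\beta|a|\big\} \tag{19}$$

for $v=(v_x,v_E,v_\beta)$. By (15),

$$G(z)=\varphi(x)\ \text{ and }\ \mathcal A(z)=\{0\}\qquad\text{if }x\in M,\ \beta\ge\bar\beta(x,E). \tag{20}$$

Choose Lipschitz maps $D^i$ within uniform distance $2^{-i}$ of $D$, and set

$$q_1(x,E)=\sum_{i\ge1}\frac{2^{-i}}{1+\operatorname{Lip}D^i}\max\{\|E-D^i(x)\|-2^{-i},0\}.$$

This function is Lipschitz, is convex and coercive in $E$, and vanishes exactly for $E=D(x)$. Since $\bar\beta$ is uniformly continuous, the same construction gives a Lipschitz function $q_2(z)\ge0$ which is convex and coercive in $\beta$ and vanishes exactly for $\beta=\bar\beta(x,E)$. Define

$$H=G+q_1^2+q_2^2,\qquad W=\{H\le0\},\qquad\Delta=\{(x,D(x),\varepsilon(x))\mid x\in M\}.$$

The set $W$ is compact. We have $H=\varphi$ on $\Delta$, and $\varphi(x)<0$ on $W\setminus\Delta$. Hence $W$ projects onto $M$, and its part over $\partial M$ is

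$$\Gamma=\{(x,D(x),0)\mid x\in\partial M\}=\Delta\cap\{H=0\}.$$

*Step 2: Descent within the fibers.* Let $z\in W\setminus\Delta$. If $\beta\ne\bar\beta(x,E)$, put $v=(0,0,\bar\beta-\beta)$. Then (19) and (20) give $G^\circ(z;v)\le0$, and convexity gives $q_2^\circ(z;v)\le-q_2(z)$. Thus $H^\circ(z;v)\le-2q_2^2<0$.

If $\beta=\bar\beta(x,E)$, put $v=(0,D(x)-E,0)$. Since $q_2(z)=0$, the same argument yields $H^\circ(z;v)\le-2q_1^2<0$. In both cases,

$$H^\circ(z;v)<0\quad\text{for some }v\text{ with }v_x=0. \tag{21}$$

By (21), each point of $W\setminus\Delta$ is a limit of interior points of $W$ in its own fiber. Since $\Delta$ is a continuous section, the projection $W\to M$ is open.

This projection also contracts to $\Delta$. First move $\beta$ linearly to $\bar\beta(x,E)$. Then move $E$ linearly to $D(x)$, keeping $\beta=\bar\beta(x,E)$. Neither motion increases $H$.

*Step 3: Vector fields on $W$.* At $z\in\Gamma$, (1), (19) and (20) imply

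$$H^\circ(z;(d,0,0))\le\max_{\nu\in V(x)}\nu^\top d. \tag{22}$$

We construct three kinds of fields which satisfy (11).

(a) By (21), (22) and a partition of unity, there is a smooth, compactly supported field $d_0$ which equals $(e(x),0,0)$ on $\Gamma$ and has $H^\circ(z;d_0(z))<0$ on $\{H=0\}$.

(b) For the $j$-th column $E_j$ of $E$ consider, near $\Gamma$, the Lipschitz field

$$v=(E_j+\mu e(x),\ 0,\ 2C),\qquad\mu=|\beta|+C_2(q_1+q_2).$$

Let $a\in\mathcal A(z+tv)$ with small $t>0$, and let $a'$ arise from $a$ by adding $t$ to the $j$-th component. By (20), $a$ is small for $z$ near $\Gamma$, so that (2) applies. We obtain

$$\begin{aligned}G(z+tv)&=\varphi(x+Ea'+t\mu e(x))-(\beta+2Ct)|a|-C|a|^2\\&\le\varphi(x+Ea')-\beta|a'|-C|a'|^2+t(\beta-\mu)+Ct^2\\&\le G(z)-tC_2(q_1+q_2)+Ct^2.\end{aligned}$$

The term $q_1^2+q_2^2$ grows by at most $2tL_q\|v\|(q_1+q_2)+O(t^2)$, where $L_q$ is a Lipschitz constant of $q_1$ and $q_2$.

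On a bounded neighborhood of $\Gamma$, the condition $\mu\le1$ implies a bound for $\|v\|$ which does not depend on $C_2$. Let $C_2$ be $2L_q$ times this bound, and shrink the neighborhood until $\mu\le1$ on it. Then $v$ satisfies (11) there. Multiply $v$ by a nonnegative cutoff function supported in this neighborhood and equal to $1$ on $\Gamma$. On $\Gamma$, the $x$-component of the resulting field is the $j$-th column of $D(x)$.

(c) Choose a finite set $\mathcal N\subset\mathbb R^n$ which contains the coordinate vectors and their negatives and has the following property. For each $x\in\partial M$ and $d\in T(x)$ with $\|d\|\le1$ there is $d'\in\mathcal N$ with

$$\|d'-d\|\le\delta,\qquad\nu^\top d'<0\ \text{ for all }\nu\in V(x). \tag{23}$$

A sufficiently fine net of a ball will do, because $\nu^\top(d+te(x))\le-2t$ and both $e$ and $V$ are bounded on $\partial M$.

Fix $d'\in\mathcal N$. Let $\Gamma'$ be the closed subset of $\Gamma$ on which the second condition in (23) fails. At each $z\in\{H=0\}\setminus\Gamma'$ there is a vector $v$ with $v_x=d'$ and $H^\circ(z;v)<0$. On $\Gamma$ this follows from (22). Elsewhere, add a large multiple of the vector from (21) to $(d',0,0)$.

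The strict inequality persists near $z$. Cover $\{H=0\}\setminus\Gamma'$ by countably many such neighborhoods disjoint from $\Gamma'$. Add the corresponding vectors, multiplied by nonnegative bump functions and by sufficiently small positive weights. This gives a bounded Lipschitz field, which satisfies (11) by sublinearity of $H^\circ$. It vanishes on $\Gamma'$, and its $x$-component is a positive multiple of $d'$ on $\{H=0\}\setminus\Gamma'$.

*Step 4: Conclusion.* Apply Theorem 5.1 to $W$ and these fields, and count $E$ and $\beta$ among the auxiliary variables. The result is a compact $C^k$ lifting $Z$ of $M$ which satisfies LICQ everywhere. Both projections $Z\to W\to M$ are continuous, open and surjective, and contract to sections. This proves part 1.

If $x$ is an interior point of $M$, the corresponding point $z\in W$ lies outside $\Gamma$. Then either $H(z)<0$, or the $x$-components of the fields (c) generate $\mathbb R^n$. In both cases $T_Z(x,u)=\mathbb R^n=T(x)$.

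If $x\in\partial M$, then $T_Z(x,u)$ is generated by $e(x)$, the columns of $D(x)$, and those $d'\in\mathcal N$ with $\nu^\top d'<0$ on $V(x)$. Hence $T_Z(x,u)\subset T(x)$, which gives the first claim of part 2. For tame data and weakly reducible $x$, Lemma 6.3 gives equality. This proves part 3.

Finally, let $(x,u)$ be a KKT point of P with $x\in\partial M$. By (23), $-\nabla f(x)^\top d\le\delta\|\nabla f(x)\|$ for all $d\in T(x)$ with $\|d\|\le1$. The maximum of the left hand side over these $d$ is $\operatorname{dist}(-\nabla f(x),K(x))$. This completes part 2. □

**Remark 7.1** The proof uses only the compactness of $M$, the Lipschitz continuity of $\varphi$, the inclusion (1), the closed graph and local boundedness of $V$, Assumption 2.2 and, for part 3, definability. Several semi-infinite constraints and additional finite inequalities are covered by taking the maximum of the constraint functions and the convex hull of the active sets $V(x)$.

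In particular, let a compact set be defined by finitely many analytic inequalities which satisfy MFCQ. All its points are weakly reducible by [18], so it has an exact $C^k$ lifting which satisfies LICQ.

## 8 Conclusions

Under compactness, coercivity and the symmetric MFCQ, the existence of a smooth nondegenerate lifting does not depend on lower level convexity. Local minimizers and the topology of lower level sets can always be preserved. For tame data, KKT points can be preserved exactly at the weakly reducible points and nowhere else. The answer is the same for MFCQ and for LICQ, and for every finite degree of smoothness from $C^{1,1}$ on.

The construction has three limitations. First, it uses $\varphi$ and its mollifications, whereas the Wolfe lifting of [7] is written directly in terms of the data. Second, the derivatives in the flat variables vanish over $\partial M$, so the second order sufficient condition for P fails there. Third, the dimension grows with $k$, and we do not know whether analytic data always admit such liftings of class $C^\infty$.

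Large size cannot be avoided in general. Under LICQ, the linearization cone is the sum of a subspace and one ray for each active inequality. If $T(x)$ is pointed, an exact LICQ lifting thus needs at least as many inequalities as $T(x)$ has extreme rays. It remains to identify classes of nonconvex lower level problems for which exact liftings are both small and explicit.
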